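\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbf{R}}

\newtheorem{theorem}{Theorem}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Banded Householder representation by induction on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Irving's theorem that a real $m \times n$ matrix with $m \ge n$ can be reduced to a square block
by $n$ banded Householder reflections. The proof repeats one dimension count and one reflection, and uses no matrix
decomposition. The uniqueness clause of the original theorem is false as stated. We show that it holds for every matrix of
rank $n$ once the Householder vectors are required to end in positive entries at strictly increasing positions.
\end{abstract}

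\end{frontmatter}

The Grassmannian $\Gr_n(m)$ of $n$-dimensional subspaces of $\R^m$ has dimension $n(m-n)$, and Irving \cite{irving} showed that
a banded product of Householder reflections describes any of its points with just that many numbers. His proof, the only one we
know in the literature, has two stages. An LQ decomposition of a matrix with its rows and columns reversed creates a triangle of zeroes,
and Householder QR is then run on the result, with the zeroes followed through the algorithm. The analogous constructions with
plane rotations \cite{spengler,jiang} have the same two stages.

However, there is no need to prepare a whole basis. A single vector of the subspace with enough trailing zeroes gives the first
reflection, and what remains is the same problem in one dimension less. This proves the existence part of \cite[Theorem 1]{irving}:

\begin{theorem}\label{banded}
Let $A \in \R^{m \times n}$ with $m \ge n$. There are vectors of the shape
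\begin{equation}\label{band}
v_i = (\underbrace{0,\dots,0}_{i-1},\,1,\,\underbrace{*,\dots,*}_{m-n},\,\underbrace{0,\dots,0}_{n-i})^T,
\qquad i = 1,\dots,n,
\end{equation}
and a matrix $B \in \R^{n \times n}$ such that
\begin{equation*}
A = G \begin{pmatrix} B \\ 0 \end{pmatrix}, \qquad
G = H_1 \cdots H_n, \qquad
H_i = I - \frac{2 v_i v_i^T}{v_i^T v_i}.
\end{equation*}
Thus $G$ is specified by the $n(m-n)$ starred entries.
\end{theorem}

\begin{proof}
Write $E_k$ for the span of the coordinate vectors $e_1,\dots,e_k$. We show that \emph{every $n$-dimensional subspace
$S \subseteq \R^m$ equals $G E_n$ for some such $G$}. This suffices: if $S$ is chosen to contain the columns of $A$, then the
columns of $G^{-1} A$ lie in $E_n$.

Use induction on $n$, with $G = I$ for $n = 0$. For $n \ge 1$, any $n-1$ homogeneous linear equations have a nonzero solution in $S$,
so $S$ contains a unit vector $x$ whose last $n-1$ entries vanish. Choose its sign so that $x \ne -e_1$. Then
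\begin{equation}\label{step}
v_1 = \frac{e_1 + x}{1 + x_1}
\end{equation}
has the shape (\ref{band}), and $H_1 x = -e_1$ because $\|e_1 + x\|^2 = 2 (e_1+x)^T x$. Since $H_1 S$ contains $e_1$, it equals
$\R \times S'$ for an $(n-1)$-dimensional subspace $S' \subseteq \R^{m-1}$. By induction $S' = G' E_{n-1}$. Prefixing a zero to each
Householder vector of $G'$ gives $v_2,\dots,v_n$ of the shape (\ref{band}), and $G = H_1 \diag(1,G')$ maps $E_n$ onto
$H_1 (\R \times S') = S$.
\qed\end{proof}

The band has constant width because the induction leaves $m-n$ unchanged. Nothing is required of $S'$ except its dimension, so no
pattern of zeroes has to be preserved from one step to the next. Rank deficient matrices need no separate treatment, since $x$ is
always a unit vector.

Theorem 1 of \cite{irving} also asserts that $G$ and $B$ are unique when $A$ has full rank. Without a further convention this is false,
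even up to signs. Take
\begin{equation*}
A = \begin{pmatrix} 1 & 0 \\ 0 & 1 \\ 0 & 0 \end{pmatrix}, \qquad
v_1 = \begin{pmatrix} 1 \\ t \\ 0 \end{pmatrix}, \qquad
v_2 = \begin{pmatrix} 0 \\ 1 \\ 0 \end{pmatrix}.
\end{equation*}
Both reflections preserve $E_2$, so every $t \in \R$ gives a factorization of $A$. The first column of $G$ is
$(t^2-1,\,-2t,\,0)^T/(1+t^2)$, which takes infinitely many values.

The ambiguity comes from the choice of $x$, and it disappears if we give $x$ as many trailing zeroes as possible and fix its sign. To express this
in terms of the $v_i$, say that a vector \emph{ends} at its last nonzero entry. Call $v_1,\dots,v_n$ \emph{normalized} if they end in
positive entries, at positions $p_1 < \dots < p_n$.

\begin{theorem}\label{unique}
If $A \in \R^{m \times n}$ has rank $n$, exactly one factorization in Theorem~\ref{banded} has normalized vectors. That is, with this
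convention $G$, $B$ and the $v_i$ all exist and are unique.
\end{theorem}

\begin{proof}
A factorization forces $G E_n$ to be the range of $A$, and $G$ determines $B$. So we show, by the same induction, that each
$n$-dimensional $S$ equals $G E_n$ for exactly one normalized sequence. For $n \ge 1$, let $p \le m-n+1$ be least with $S \cap E_p \ne 0$.
This intersection is a line, since it meets $E_{p-1}$ only in $0$. Let $x$ be its unit vector with $x_p > 0$.

For existence, use this $x$ in (\ref{step}) and take normalized vectors for $G'$. Then $v_1$ ends in a positive entry at $p_1 = p$.
If $n \ge 2$ and $p_2 \le p$, the independent vectors $G e_1 = H_1 e_1$ and $G e_2 = H_1 H_2 e_2$ would both lie on the line
$S \cap E_p$. Hence the whole sequence is normalized.

For uniqueness, take any normalized sequence with $G E_n = S$. The vector $H_i e_i = e_i - 2 v_i / (v_i^T v_i)$ ends in a negative entry at
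$p_i$ (it is $-e_i$ if $p_i = i$). So does $G e_i$, because $H_j$ fixes $e_i$ for $j > i$ and changes only entries before $p_i$ for $j < i$.
The $G e_i$ are thus a basis of $S$ ending at increasing positions, which forces $p_1 = p$ and $H_1 e_1 = G e_1 = -x$.
Now $v_1$ is parallel to $e_1 - H_1 e_1 = e_1 + x$, so it is given by (\ref{step}). This fixes $S'$, and $v_2,\dots,v_n$ are unique by
induction.
\qed\end{proof}

For large subspaces, Irving gives a second form with fewer and longer reflections \cite[Theorem 2]{irving}. Since our induction concerns
subspaces, this also follows without any decomposition:

\begin{theorem}\label{complement}
Let $A \in \R^{m \times n}$ with $m \ge n$. Then
\begin{equation*}
A = G \begin{pmatrix} 0 \\ B \end{pmatrix}
\end{equation*}
for some $B \in \R^{n \times n}$ and some $G = H_1 \cdots H_{m-n}$ whose Householder vectors have the shape (\ref{band}) with $n$
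replaced by $m-n$.
\end{theorem}

\begin{proof}
The nullspace of $A^T$ contains a subspace $S$ of dimension $m-n$. Write $S = G E_{m-n}$ as in the proof of Theorem~\ref{banded}.
Then the first $m-n$ rows of $G^T A$ vanish.
\qed\end{proof}

\section{Application}

Theorem~\ref{unique} is a bijection between $\Gr_n(m)$ and the normalized sequences, so two matrices of rank $n$ have the same range
exactly when their normalized vectors agree. Since $G e_i$ ends at $p_i$, the numbers $p_i$ are the values of $k$ at which
$\dim(S \cap E_k)$ jumps. They form the Schubert symbol of $S$ \cite[\S 6]{milnor}. Once the symbol is fixed, $v_i$ has $p_i - i$
free entries, subject only to the last being positive. We recover in this way the classical count of $\sum_i (p_i - i)$ coordinates on each
Schubert cell, which equals $n(m-n)$ on the largest cell.

This normalization is meant for exact arithmetic, since the denominator in (\ref{step}) can be arbitrarily small. For storage one can instead
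take $x_1 \ge 0$ at every step of Theorem~\ref{banded}. Each Householder vector then has squared length $2/(1+x_1) \le 2$, so all stored
entries lie in $[-1,1]$. We claim no improvement on the cost or stability of the algorithm in \cite{irving}.

\section{Acknowledgements}

Theorems~\ref{banded} and~\ref{complement}, and the use of the orthogonal complement to pass between them, are due to Irving
\cite{irving}. The reflection (\ref{step}) and the recursion on the remaining coordinates go back to Householder \cite{householder}.
The closest relative of our induction that we know is the procedure of Fishman and White \cite[\S III A]{fishman} for compressing
correlation matrices. They find an approximate eigenvector supported on a leading block, move it to the first coordinate by plane rotations,
and repeat. In our setting a dimension count supplies an exact vector. The normalization in Theorem~\ref{unique} is adapted from the
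orthonormal echelon bases of Milnor and Stasheff \cite[\S 6]{milnor}, and from the ordered products of reflections of Whitehead
\cite{whitehead} and Miller \cite{miller}, for which see also \cite[\S 3]{damon}. The proofs above use no result from these works.

\begin{thebibliography}{9}

\bibitem{irving}
G. Irving, Banded Householder representation of linear subspaces, arXiv:1108.5822 (2011).

\bibitem{spengler}
C. Spengler, M. Huber, B. C. Hiesmayr, A composite parameterization of unitary groups, density matrices and subspaces,
arXiv:1004.5252 (2010).

\bibitem{jiang}
Z. Jiang, K. J. Sung, K. Kechedzhi, V. N. Smelyanskiy, S. Boixo, Quantum algorithms to simulate many-body physics of correlated
fermions, arXiv:1711.05395 (2017).

\bibitem{milnor}
J. W. Milnor, J. D. Stasheff, Characteristic Classes, Princeton University Press, 1974.

\bibitem{householder}
A. S. Householder, Unitary triangularization of a nonsymmetric matrix, J. ACM 5 (1958) 339--342.

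\bibitem{fishman}
M. T. Fishman, S. R. White, Compression of correlation matrices and an efficient method for forming matrix product states of
fermionic Gaussian states, arXiv:1504.07701 (2015).

\bibitem{whitehead}
J. H. C. Whitehead, On the groups $\pi_r(V_{n,m})$ and sphere-bundles, Proc. London Math. Soc. (2) 48 (1944) 243--291.

\bibitem{miller}
C. E. Miller, The topology of rotation groups, Ann. of Math. 57 (1953) 90--114.

\bibitem{damon}
J. Damon, Schubert decomposition for Milnor fibers of the varieties of singular matrices, arXiv:1801.06893 (2018).

\end{thebibliography}
\end{document}
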